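# How Long Does Learning by Random Sampling Take in Supermodular Games?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Friedman and Mezzetti showed that players who sample actions uniformly at random, one player at a time, and keep those that raise their payoff reach a Nash equilibrium in every finite supermodular game. We determine the worst-case expected duration of this process, up to a constant factor in the exponent, for supermodular games without payoff ties that have a fixed number of players and $m$ linearly ordered actions per player. It is $\exp(\Theta(m))$ with two or three players and $\exp(\Theta(m\log\log m))$ with four or more. The lower bounds hold in dominance solvable games with payoffs concave in own action, starting from a state where best replies would need only $O(m)$ moves.

## 1 Introduction

Strategic complementarities are usually thought to make equilibrium easy to learn. If all players start from their lowest actions, best replies climb monotonically to an equilibrium (Topkis [13], Vives [14]). Friedman and Mezzetti [8] showed that much less than best replies is needed. In their better-reply dynamics a player tries a random action and keeps it if it does better than her current one. They proved that this process reaches a Nash equilibrium from every state of a finite supermodular game.

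Their theorem gives no bound on the time required. With $n$ players and $m$ actions each, a standard argument yields a path to equilibrium of fewer than $2nm$ improvements. Waiting for the process to follow that path gives the bound $\exp(O(m\log m))$ for fixed $n$. We ask how far this can be improved.

The answer depends on the number of players. For games without payoff ties, the worst-case expected time is $\exp(\Theta(m))$ if $n=2$ or $3$, and $\exp(\Theta(m\log\log m))$ for each fixed $n\ge4$. Thus the path-counting bound is never of the right order, but no polynomial bound is possible. The slow games are dominance solvable, have payoffs concave in own action, and can be taken to have common interests.

The source of delay is overshooting. A player who improves may land above her best reply. A second player may follow her, and be stranded when she comes back down. The stranded player then accepts almost any action, and earlier progress is lost. With four players, two can hold the pace down while the other two create this danger at almost every step. With three players the danger is also an opportunity, because once two players are well ahead the third can be brought up to join them.

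Earlier work on better replies under complementarities, such as Kukushkin, Takahashi and Yamamori [9] and Dindoš and Mezzetti [5], concerns whether equilibrium is reached. So does the study of random games by Amiet, Collevecchio and Hamza [2]. Waiting times exponential in the *number of agents* are known for matching markets [1], population games [3], and network games with simultaneous revisions [11]. Closest to our lower bounds is Wu, Xu and Yao [15], who showed that dual averaging algorithms need exponentially many rounds in a two-player dominance solvable game. The delay there comes from accumulated memory, which the present players lack. We know of no earlier superpolynomial lower bound for the better-reply dynamics in supermodular games with a fixed number of players, and no upper bound better than path counting.¹

Section 2 describes the model and states the main theorem. Section 3 constructs the slow games. Section 4 gives an upper bound for any fixed number of players, and Section 5 sharpens it for three. Section 6 concludes.

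¹ A central planner does much better. For fixed $n$, polylogarithmically many best-reply queries locate an equilibrium; see [4] and [6].

## 2 The Model

There are $n$ players, each with action set $\{1,\dots,m\}$. A *state* is an action profile, and states are ordered coordinatewise. For player $i$, action $z$ *beats* $w$ at state $a$ if $u_i(z,a_{-i})>u_i(w,a_{-i})$. The game is *supermodular* if $u_i(z,a_{-i})-u_i(w,a_{-i})$ is nondecreasing in $a_{-i}$ whenever $z>w$. It is *generic* if these differences are never zero. Equilibrium means pure strategy Nash equilibrium, and logarithms are natural.

**Definition 1 (Better-Reply Dynamics [8]).** In each period a player is drawn uniformly, and she draws one of her other actions uniformly. She adopts it if and only if it beats her current action.

An action that beats $a_i$ at $a$ is an *improvement*. It is *upward* or *downward* according as it lies above or below $a_i$. Let $D_i(a)$ be the set of $i$'s downward improvements, and let $\deg(a)$ be the total number of improvements of all players. A *move* is a change of state. The next move from $a$ is uniform among the $\deg(a)$ improvements.

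Let $T(n,m)$ be the largest expected number of periods needed to reach an equilibrium, over all generic supermodular games and all initial states.

**Theorem 1** *Fix $n$. As $m\to\infty$,*
$$
\log T(n,m)=\begin{cases}\Theta(m)&\text{if } n=2,3,\\ \Theta(m\log\log m)&\text{if } n\ge4.\end{cases}
$$

Adding a player who affects nobody, and whose payoff is her own action, shows that $T(n,m)\le T(n+1,m)$. Theorem 1 therefore follows from Theorems 3, 4, 6 and 9 below.

We use three facts about generic supermodular games.

**(F1)** Let $z>w$ and $a_{-i}\le a'_{-i}$. If $z$ beats $w$ at $a$, it does so at $a'$. If $w$ beats $z$ at $a'$, it does so at $a$.

**(F2)** In an upward move, an action can enter $D_i$ only if $i$ is the mover, the action lies strictly between her old and new actions, and it beats the new one. This follows from (F1) for the other players and from transitivity for the mover.

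**(F3)** If from every state an equilibrium is reached within $H$ moves with probability at least $p$, then the expected number of periods is at most $nmH/p$.

By (F2), if a state has no downward improvement, then successive best replies move upward and create none. They end at an equilibrium. Such a state can be reached from anywhere by taking downward improvements until none remain. This is the standard path mentioned in the introduction, and it shows that equilibrium is reached with probability one.

## 3 Slow Convergence

Section 3.1 introduces the payoffs we use and a criterion for slow convergence. Sections 3.2 and 3.3 apply it to two and four players.

### 3.1 Ceilings, Floors and Drift

Define
$$
C(z;\kappa)=z-m(z-\kappa)_+,\qquad F(z;\kappa)=-z-m(\kappa-z)_+ .
$$
A player with payoff $C$ has *ceiling* $\kappa$. Up to the ceiling she prefers higher actions, and an action above it is worse than every lower action.² A player with payoff $F$ has *floor* $\kappa$ and the mirror-image preferences. Both payoffs are concave in $z$, have no ties, and have increasing differences in $(z,\kappa)$.

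In this section we give each pair $(i,z)$ an independent Poisson clock of rate one. When it rings, $i$ adopts $z$ if $z$ is an improvement. The sequence of moves has the same law as under Definition 1.

**Lemma 2** *Consider a generic supermodular game whose only equilibrium is $(m,\dots,m)$. Call $\lambda=\max(a_1,a_2)$ the level, and suppose no move raises it by more than $J$. Let $d,d'$ be positive integers with $d+J<m/3$. Suppose that from every state with level $\lambda_0\in[m/3,2m/3]$, the level becomes at least $\lambda_0+d$ before it becomes at most $\lambda_0-d'$ with probability at most $p$. If $\theta>1$ and*
$$p\,\theta^{d+J}+\theta^{-d'}\le1,$$
*then the expected number of periods from $(1,\dots,1)$ to equilibrium is at least $\theta^{m/3-J}$.*

**Proof.** Begin an attempt when the level first becomes at least $m/3$. It is then at most $m/3+J$. Observe it whenever it has risen by at least $d$, or fallen by at least $d'$, since the last observation. End the attempt at the first observation outside $[m/3,2m/3]$. If it ends below, begin the next attempt in the same way.

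Along the observations $\theta^\lambda$ is a supermartingale. Hence, whatever the past, an attempt ends above $2m/3$ with probability at most $\theta^{J-m/3}$. Equilibrium is not reached before this happens, and each attempt takes at least one period. ■

² Payoffs of this kind also appear in the game of Wu, Xu and Yao [15].

### 3.2 Two Players

Write the state as $(x,y)$. Player 2 has payoff $C(y;x)$. Player 1 has $u_1(1,y)=0$ and
$$
u_1(x+1,y)-u_1(x,y)=\begin{cases}
20& x\le4\lfloor y/4\rfloor,\\
1& 4\lfloor y/4\rfloor<x\le y,\\
-4& y<x\le y+3,\\
-20m& x>y+3.
\end{cases}
$$
These increments are nonincreasing in $x$ and nondecreasing in $y$, so the game is supermodular and concave in own action.

For $y<m$, player 1's best reply is $y+1$. Relative to it, a lower action loses $1$, $2$, $3$, or an amount in $[20,20m)$. The next three higher actions lose $4$, $8$ and $12$, and the rest lose more than $20m$. For $y=m$ her payoff is increasing. Thus the game is generic, and its only equilibrium is $(m,m)$.

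**Theorem 3** *There is $c>0$ such that, for large $m$, the expected time from $(1,1)$ to equilibrium in this game is at least $e^{cm}$.*

**Proof.** We apply Lemma 2 with $J=4$, $d=8$ and $d'=\lfloor\sqrt m\rfloor$. Call a state *exposed* if $y>x$ or $x>y+4$. In such a state the player with the higher action accepts every lower action.

An unexposed state has degree at most 10. From such a state let player 2 move to $x$. If $x$ is not a multiple of 4, the moves $(x,x)\to(x+1,x)\to(x+1,x+1)$ are forced. The process therefore arrives at $(4k,4k)$ with $4k\le\lambda_0+3$. The moves
$$
(4k,4k)\to(4k+4,4k)\to(4k+4,4k+2)\to(4k+1,4k+2)
$$
are improvements, and the last state is exposed. So with probability at least $10^{-4}$ an exposed state is reached before the level exceeds $\lambda_0+7$.

Now call an action *low* if it is at most $\lambda_0-d'-4$. For large $m$ there are at least $m/4$ low actions. With probability $1-O(m^{-1/2})$, a low clock of the higher player rings, and then a low clock of her opponent rings, before any clock with action in $(\lambda_0-d'-4,\lambda_0+11]$.

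Actions above $\lambda_0+11$ are rejected, so on this event all moves go to low actions. A state in which one player is low and the other is above $\lambda_0-d'$ is exposed. Hence each player, if still above $\lambda_0-d'$, accepts at her ring, and the level falls to at most $\lambda_0-d'$.

For large $m$, Lemma 2 applies with $p=1-\frac12\,10^{-4}$ and $\theta=1+10^{-6}$. ■

### 3.3 Four Players

Let
$$
\begin{aligned}
u_1&=C(a_1;\min(a_2,a_4)+1), & u_3&=F(a_3;\max(a_1,a_2)),\\
u_2&=C(a_2;\min(a_1,a_4)+1), & u_4&=C(a_4;a_3).
\end{aligned}
$$
The game is generic, supermodular and concave in own action. In equilibrium $a_3=a_4=\lambda$, which forces all actions to equal $m$. The level rises one unit at a time, and only when clock $(1,\lambda+1)$ or $(2,\lambda+1)$ rings.

The intuition for the next result is as follows. When the level passes player 3, she jumps far above it and then works her way down. Player 4 follows her up, is stranded, falls, and pulls down players 1 and 2. Avoiding this has polynomially small probability. Player 3 can postpone the danger by staying about $\ell$ steps ahead, but such a lead survives $\ell$ rises of the level with probability only about $\ell^{-\ell}$. The two costs balance at $\ell\approx\log m/\log\log m$.

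**Theorem 4** *For large $m$, the expected time from $(1,1,1,1)$ to equilibrium in this game is at least $\exp(\frac1{100}m\log\log m)$.*

**Proof.** Let $\ell=\lceil\log m/\log\log m\rceil$ and $d=d'=2\ell+2$. We show that the hypothesis of Lemma 2 holds with $p=m^{-1/13}$.

*Part (i): the level passes player 3.* The clocks $(3,z)$ with $\lambda_0+\ell<z\le\lambda_0+2\ell$ have total rate $\ell$. The level rises at rate at most 2. The probability that it rises $\ell$ times before one of these clocks rings is therefore at most
$$\left(\frac{2}{2+\ell}\right)^{\ell}=m^{-1+o(1)}.$$
Otherwise $a_3\le\lambda_0+2\ell$ just after the ring. Player 3 moves upward only when $a_3<\lambda$. So the level cannot reach $\lambda_0+d$ without first visiting a state with $a_3<\lambda$.

Restart time at such a state, with $|\lambda-\lambda_0|<d$. Call an action *low* if it is below $\lambda_0-d$. Call $\lambda_0+d+h$, for $h\ge1$, the *high* action of *height* $h$. Put $\delta=m^{-1/4}$.

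With probability $1-O(d\delta)$, no clock with action in $[\lambda_0-d,\lambda_0+d]$ rings by time $2\delta$. We may thus switch these clocks off, provided we show that the level falls to at most $\lambda_0-d$ by that time. Players 1 and 2 can now move only to low actions.

*Part (ii): player 4 is stranded.* Call a state *ripe* if player 1 or 2 is low, or if $a_4>a_3$ and $a_3$ is high with height at most $m^{5/6}$. Until the state is ripe the level is constant. During this time player 3 accepts her first high ring, and from then on plays the lowest high action that has rung for her.

Let $\xi_{i,h}$ be the first ring of player $i$ at height $h$. In the list $\xi_{3,1},\xi_{4,1},\xi_{3,2},\xi_{4,2},\dots$, call an entry a *record* if it is smaller than all preceding entries. In an i.i.d. continuous sequence, the events that the $k$th entry is a record are independent and have probability $1/k$ (Rényi [12]). So with probability $1-O(m^{-1/12})$ there are records $\xi_{4,h}$ and $\xi_{3,h'}$ with
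$$m^{1/2}<h\le m^{2/3}<h'\le m^{5/6},$$
and also $\xi^*:=\min_{k\le\sqrt m}\xi_{3,k}\le\delta$. On this event $\xi_{3,h'}<\xi_{4,h}<\xi^*$.

Suppose no ripe state occurs by time $\xi^*$. At time $\xi_{4,h}$ player 3 has height in $(h,h']$, so $a_4\le a_3$. Just after that ring player 4 has height at least $h$. She does not move down while $a_4\le a_3$. But at time $\xi^*$ player 3 has height less than $h$, so the state is ripe, a contradiction. Hence a ripe state occurs by time $\delta$.

*Part (iii): the level falls.* Start from the first ripe state. Each player has at least $m/4$ low actions. So with probability $1-O(m^{-1/6})$, low clocks of players 4, 1 and 2 ring in this order, within time $\delta$ and before any high clock of player 4 with height at most $m^{5/6}$.

On this event, as long as neither 1 nor 2 is low, player 3 does not move up. Player 4 therefore stays above her ceiling until her first low ring, accepts it, and remains low. Consequently, at the rings of players 1 and 2, the player concerned is either low already or has ceiling at most $\lambda_0-d$. If she is above $\lambda_0-d$, she accepts. The level falls to at most $\lambda_0-d$.

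For large $m$ the failure probabilities sum to less than $m^{-1/13}$. Apply Lemma 2 with $J=1$ and $\theta=m^{1/(14(d+1))}$. Since $\log\theta\sim\frac1{28}\log\log m$, the theorem follows. ■

Both games are dominance solvable, as is every supermodular game with a unique equilibrium (Milgrom and Roberts [10]). From the same initial state, any sequence of best replies reaches equilibrium within $n(m-1)$ moves.

The examples are also robust, because the dynamics depends only on how each player ranks her own actions. Adding $\varepsilon(a_i\sum_{j\ne i}a_j-a_i^2)$ to $u_i$, for small $\varepsilon>0$, makes concavity and increasing differences strict. Adding a large multiple of $\sum_{j\ne i}a_j$ makes the equilibrium strictly Pareto dominant. The bounds then hold on an open set of games with all these properties.

## 4 An Upper Bound for Any Number of Players

A move from a state of degree $k$ has probability $1/k$. We therefore seek a path on which nearly all states have polylogarithmic degree. A player with many upward improvements can make a long jump, which pays for one improbable move. However, the actions she skips may become downward improvements and raise the degree later. The next lemma chooses jumps whose skipped actions soon cease to be improvements.

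**Lemma 5** *In a generic supermodular game, let $r\ge1$ be an integer and let $|D_i(a)|\le r$ for all $i$. There is a sequence of upward moves from $a$ to a state $a'$ that has no upward improvement and satisfies $D_i(a')\subseteq D_i(a)$ for all $i$. All but at most $(2n+1)(nm/r+1)$ of these moves start at states of degree at most $4n^2r^2$.*

**Proof.** We proceed in rounds. If a round starts at $c$, let $Q_i$ be the set of actions in $[c_i,c_i+r]$. In the game restricted to these sets, best replies give an increasing path $c=c^0,c^1,\dots,c^h=b$. Here $h\le nr$, and $b$ is an equilibrium of the restricted game.

During the round, the players in a set $S$ use their actions in $b$, and the others use their actions in $c^s$. Initially $S=\emptyset$ and $s=0$. Repeat the following.

(i) Suppose no player $i$ has an improvement above $Q_i$. If $s=h$, stop the whole construction. The state is $b$, and it has no upward improvement. Otherwise increase $s$ by one. If this requires a move, it is an improvement by (F1).

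(ii) Suppose some player $i$ has an improvement above $Q_i$. Move her to the best of $b_i$ and the actions above $Q_i$. If this is $b_i$, add her to $S$. Otherwise end the round with a *pass*, in which each player in turn takes her best action among those at or above her current one.

Every round except the last raises some action by more than $r$. So there are at most $nm/r+1$ rounds. Each contains at most $2n+1$ moves not of type (i).

Fix a round, with its path $c^0,\dots,c^h=b$. If the state is at least $c^s$ before any later pass, where $s<h$, then it is at least $c^{s+1}$ afterwards. Indeed, for the player $i$ who changes action at that step, $c_i^{s+1}$ beats all lower actions in $Q_i$. Thus the state is at least $b$ after $nr$ passes. The final state is also at least $b$, since a pass would leave it unchanged.

By (F2), passes and moves of type (i) add nothing to any $D_i$. A move of type (ii) in our round starts at a state at most $b$, where $b_i$ beats the higher actions in $Q_i$. It can therefore add only actions in $[c_i,b_i)$, of which there are at most $r$.

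At any later state $y\ge b$, these actions are beaten by $b_i$. Moreover, applying (F1) to $i$'s successive upward moves shows that $y_i$ equals or beats $b_i$ at $y$. So the added actions are not in $D_i(y)$.

It follows that $D_i(a')\subseteq D_i(a)$, and that $|D_i|\le r+(nr+1)r$ throughout. Before a move of type (i) each player has at most $r$ upward improvements. The degree is then at most $nr(nr+3)\le4n^2r^2$. ■

**Theorem 6** *For fixed $n$, $\ \log T(n,m)\le(4n+o(1))\,m\log\log m$.*

**Proof.** Let $r=\lceil\log m\rceil$. While some player has more than $r$ downward improvements, move her to the lowest one. This takes at most $nm/r$ moves. Apply Lemma 5 to reach a state with no upward improvement. Then apply it with the order of actions reversed. The resulting state has no improvement in either direction.

The path has at most $3nm$ moves, and its probability $p$ satisfies
$$
\log(1/p)\le2nm\log(4n^2r^2)+(4n+3)(nm/r+1)\log(nm).
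$$
The second term is $O(m)$. Now use (F3). ■

## 5 Three-Player Games

Throughout this section the game is generic and supermodular, with three players. Section 5.1 shows that three moves lead to the start of a monotone best-reply path. Section 5.2 shows that the process reaches the end of that path with probability $e^{-O(m)}$.

### 5.1 Reaching a Monotone Path

**Lemma 7** *From any state $a$, at most three moves lead to a state in which some player is at her best reply and, possibly after reversing the order of actions, nobody has a downward improvement.*

**Proof.** Let $B$ be the best-reply map, which is nondecreasing. For $q\in\mathbb R^3$, let $\bar q$ be the nearest point of $[1,m]^3$, and let $\tilde B(q)$ be the multilinear interpolation of $B$ at $\bar q$. Let $\mu(q)$ be the median coordinate of $\tilde B(q)-a$.

The map $q\mapsto\tilde B(q)-\mu(q)(1,1,1)$ is continuous and bounded, so by Brouwer's theorem it has a fixed point $q$. The median coordinate of $q-a$ is zero. Reversing the order if necessary, assume $\mu(q)\ge0$. Then $\tilde B(q)\ge\bar q$, and so $p=\lceil\bar q\rceil$ satisfies $B(p)\ge p$.³

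Label the players so that $p_1\ge a_1$, $p_2=a_2$ and $p_3\le a_3$. Make the following moves, omitting any that changes nothing. Player 1 moves to $B_1(p)\ge a_1$, which beats all lower actions as long as the others play at least $p$. Player 3 moves to her best reply, which is at least $p_3$. Player 2 moves to her best reply, which is at least $p_2=a_2$. Players 1 and 2 now have no downward improvement, and by (F2) neither does player 3. ■

³ Looking on a two-dimensional surface for a point comparable with its image is familiar from algorithms for Tarski fixed points [7].

### 5.2 Following the Path

Let $c^0$ be the state given by Lemma 7. Assign the dates $s=0,1,2,\dots$ cyclically to the players as their *turns*, giving date 0 to a player at her best reply. Obtain $c^s$ from $c^{s-1}$ by letting the player whose turn it is take her best reply.

This path is nondecreasing, and its states have no downward improvements. It first reaches an equilibrium at a date $L\le9m$ and is constant afterwards. By (F1):

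**(P)** If $s$ is a turn of $i$, then $c_i^s$ beats every higher action when $x_{-i}\le c^s_{-i}$, and every lower action when $x_{-i}\ge c^s_{-i}$.

We measure progress by $\sigma(s)=s+\sum_ic_i^s$, so that $\sigma(L)-\sigma(0)\le12m$.

The path may advance unevenly, and we introduce weights to account for this. Suppose a player changes action at dates $e_1<\dots<e_p$. Put $\sigma_q=\sigma(e_q)$ and $\sigma_{p+1}=\sigma(L)+m$, and define
$$
V_{e_q}=\max_{1\le h\le p+1-q}\frac{\sigma_{q+h}-\sigma_q}{h}.
$$
Set $V_s=0$ at dates with no change. For $0\le s,t\le L$ let
$$
W_s=\max\{V_s,\ \sigma(s+3)-\sigma(s)\},\qquad
\beta_t=\max_{t\le s\le L}\frac{W_s}{(1+s-t)^3}.
$$

For each player and each $y>0$, at most $13m/y$ indices $q$ have $V_{e_q}>y$. This is the Hardy–Littlewood covering argument: take the first such $q$, cover the indices $q,\dots,q+h-1$ for a maximizing $h$, and repeat from $q+h$. Also $\sum_{s\le L}(\sigma(s+3)-\sigma(s))=O(m)$. So $O(m/y)$ dates have $W_s>y$, which gives $\sum_s\sqrt{W_s}=O(m)$. Therefore
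$$
\sum_{t\le L}\sqrt{\beta_t}\le\sum_{s\le L}\sqrt{W_s}\sum_{h\ge1}h^{-3/2}=O(m).\tag{1}
$$

Fix $t<L$. We describe how to get from $c^t$ to a later state of the path.

**Definition 2** Let $k\ge\beta_t+10$ be an integer. A pair $(x,\tau)$ with $t\le\tau\le L$ is a *$k$-position* if:

(i) $c^t\le x\le c^\tau$, and no player $i$ has an improvement below $c_i^t$;

(ii) the player whose turn is $\tau$, called the *leader*, uses her action in $c^\tau$;

(iii) $\sigma(\tau+3)-\sigma(t)<k$.

The position is *calm* if $\deg(x)\le k^{10}$. A *plan* for it, with end date $t'>t$, is a sequence of at most five moves from $x$ to $c^{t'}$, each starting at a $k$-position with the same $\tau$.

Plans can be followed cheaply through calm positions. At any other position some player has very many improvements. Either she can work her way down without disturbing the others, or her overshooting draws a second player far ahead. In the second case there is a new plan that makes much more progress.

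**Lemma 8** *If a $k$-position $(x,\tau)$ is not calm, then one of the following holds.*

*(a) The process reaches $c^{\tau+2}$ within $m+2$ moves with probability at least $k^{-50}$.*

*(b) For some integer $\nu$ with $k^5<\nu\le m$, there is a $\nu^8$-position $(x',\tau')$ such that the process reaches $x'$ within $m$ moves with probability at least $\nu^{-6}$. This position has a plan whose end date satisfies $t'\le\tau'$ and $\sigma(t')-\sigma(t)\ge\sqrt\nu/2$.*

**Proof.** *Part (i): a supply of improvements.* Let $j$ have the most improvements at $x$, and let $z$ be her highest. Then $\deg(x)\le3(z-c_j^t+1)$, so $z>c_j^{\tau+3}$. By (P), $j$ is not the leader.

Let $w_1<\dots<w_M$ be the distinct values of $c_j^s$, for $s\ge\tau+3$, that are at most $z$. Each is her action at one of her turns after $\tau$. By (P), each beats all higher actions at $x$. In particular each equals or beats $z$, and so is an improvement. Hence $w_1>x_j$.

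Let $s_h$ be the date at which the path first uses $w_h$. Then $t<s_1\le\tau+2$, and $s_h>\tau+3$ for $h\ge2$. We have $W_{s_1}\le\beta_t(1+s_1-t)^3\le k^4$. The definition of $V_{s_1}$ gives $\sigma(s_h)-\sigma(s_1)\le k^4(h-1)$ and $z-w_1\le k^4M$. For the latter, use $j$'s next change after $s_M$, or the term $\sigma(L)+m$ if there is none. Consequently
$$
\sigma(s_h)-\sigma(t)\le k^4h,\qquad \deg(x)\le k^5M.\tag{2}
$$
In particular $M>k^5$.

Let $f(h)$ be the number of upward improvements of the other two players at $(w_h,x_{-j})$. By (F1), it also bounds their number when $j$ uses any lower action. Let $\nu$ be the largest $h\in(k^5,M]$ with $f(h-1)\ge\sqrt h$, and put $\nu=k^5$ if there is none. Then
$$
f(h)<\sqrt{h+1}\qquad\text{for }\nu\le h<M.\tag{3}
$$

*Part (ii): reaching $w_\nu$.* We claim that with probability at least $\nu^{-6}$, player $j$ reaches $w_\nu$ before anyone else moves. This takes at most $m$ moves, since her payoff rises with each one.

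If $M\le2\nu$, then by (2) the direct move has probability at least $1/(2\nu^2)$. Suppose $M>2\nu$. With probability at least $(M-\nu)/(k^5M)\ge1/(2\nu)$, the first move takes $j$ to one of $w_\nu,\dots,w_{M-1}$.

Call a later move *bad* if it is made by another player or takes $j$ below $w_\nu$. Until a bad move occurs, define the *index* of $j$'s action $y$ as the least $h$ such that $y$ equals or beats $w_h$. The index never increases and lies in $[\nu,M)$. At index $h$ we have $y\le w_h$, and $w_1,\dots,w_{h-1}$ are all improvements.

The other players have fewer than $k$ downward improvements, and $j$ has at most $k^4\nu$ improvements below $w_\nu$. By (3), the number of bad moves available at index $h$ is at most
$$\sqrt{h+1}+k+k^4\nu\le\sqrt h+\nu^2 .$$

Let $H=2^q\nu^4$ with $q\ge0$. While the index is in $(H,2H]$, at most $3\sqrt H$ moves are bad. The moves to $w_\nu,\dots,w_H$, of which there are at least $H/2$, leave this range permanently. So a bad move occurs in this range with probability at most $6/\sqrt H$. Summed over $q$, this is less than $1/2$.

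Once the index is at most $\nu^4$, at most $2\nu^2$ moves are bad, and $w_\nu$ is an improvement unless it has already been reached. It is therefore reached before a bad move with probability at least $1/(3\nu^2)$. The overall probability is at least $1/(12\nu^3)$, which proves the claim.

Put $x'=(w_\nu,x_{-j})$ and $\tau'=s_\nu$. A single upward move from $x$ would also produce $x'$, so by (F2) nobody has an improvement below $c^t$ at $x'$. By (2),
$$\sigma(\tau'+3)-\sigma(t)\le k^4\nu+W_{\tau'}\le k^4\nu+k(1+k^4\nu)^3<\nu^8 .$$
Thus $(x',\tau')$ is a $\nu^8$-position with leader $j$.

*Part (iii): the case $\nu=k^5$.* From $x'$, move $j$ down to $w_1=c_j^{\tau+2}$. The original leader already uses her action in $c^{\tau+2}$. Move the remaining player up to hers if she is not there; this is an improvement by (P).

At both $x'$ and $(w_1,x_{-j})$, player $j$ has no upward improvement, and the others have at most $f(\nu)$. There are at most $k^9$ downward improvements, by (F2) and (2). By (3), both degrees are at most $k^{10}$. So $c^{\tau+2}$ is reached with probability at least $k^{-30}k^{-20}$, which is (a).

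*Part (iv): the case $\nu>k^5$.* At $(w_{\nu-1},x_{-j})$, some player $i\ne j$ has at least $\sqrt\nu/2$ upward improvements. The highest, $z'$, satisfies $z'\ge c_i^t+\sqrt\nu/2$. Let $\rho$ be her first turn after $s_{\nu-1}$, so that $\rho<\tau'$. Choose an action $y$ and a date $s$ as follows.

- If $z'\ge c_i^\rho$, put $y=c_i^\rho$ and $s=\rho$. By (P), $y$ equals or beats $z'$ at $(w_{\nu-1},x_{-j})$. Also $s-t\ge\nu-1$.
- Otherwise put $y=z'$, and let $s$ be the first date with $c_i^s\ge y$.

In both cases $y$ is an upward improvement at $(w_{\nu-1},x_{-j})$, and hence at $x'$. The date $s<\tau'$ is a turn of $i$, and
$$c_i^{s-1}\le y\le c_i^s,\qquad \sigma(s)-\sigma(t)\ge\sqrt\nu/2>k .$$
The last inequality implies $s>\tau+3$.

Let $l$ be the third player, and let $t'\le\tau'$ be the first turn of $j$ after $s$. Make the following moves, omitting any that changes nothing:
$$
i\text{ to }y,\qquad l\text{ to }c_l^{s-1},\qquad i\text{ to }c_i^s,\qquad l\text{ to }c_l^{t'},\qquad j\text{ to }c_j^{t'}.
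$$
The second, third and fourth are upward improvements by (P); for the second, note that $x_l\le c_l^\tau\le c_l^{s-1}$. The last is a best reply, and it leads to $c^{t'}$. By (F2), each move starts at a $\nu^8$-position with date $\tau'$. This is the plan required in (b). ■

**Theorem 9** $\ \log T(3,m)=O(m)$.

**Proof.** For $t<L$, the pair $(c^t,t)$ is a $k_1$-position with $k_1=\lceil\beta_t\rceil+10$. The step to $c^{t+1}$, which may be empty, is a plan for it.

Follow the current plan as long as the position is calm. At a position that is not calm, apply Lemma 8. In case (a), stop at $c^{\tau+2}$. In case (b), continue with the new position and its plan. This prescribes a deterministic sequence of target states. The successive scales satisfy $k_{h+1}>k_h^{40}$, and $\nu\le m$ always. So the procedure stops, at some scale $k_q$, in a state $c^{t'}$ with $t<t'\le L+2$.

At scale $k_h$, entry has probability at least $k_h^{-1}$. The planned moves together have probability at least $k_h^{-50}$, and so does case (a) if it is used. By the strong Markov property, the whole procedure succeeds with probability at least
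$$(k_1\cdots k_q)^{-101}\ge k_q^{-202}.$$

If $q=1$, then $k_q\le\beta_t+11$. If $q>1$, then Lemma 8(b) gives $k_q\le\big(2(\sigma(t')-\sigma(t))\big)^{16}$, whether the procedure ends by completing its plan or by case (a). In both cases the probability is at least
$$
\exp\!\Big(-K\big[\sqrt{\beta_t}+\sigma(t')-\sigma(t)\big]\Big)
$$
for an absolute constant $K$.

Start at $t=0$ and repeat until the date is at least $L$. By (1) and the bound $\sigma(L+2)-\sigma(0)\le12m+2$, the exponents sum to $O(m)$. The number of moves is polynomial in $m$, and the initial moves of Lemma 7 have probability at least $(3m)^{-3}$. The theorem follows from (F3). ■

## 6 Conclusions

Supermodularity guarantees that random sampling finds an equilibrium, but this guarantee cannot be strengthened to a polynomial time bound. That remains so with two players, concave payoffs, dominance solvability and common interests. For games without ties and a fixed number of players, we have found the order of the worst-case exponent. It changes once, between three players and four.

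We have not tried to optimize the constants. In particular, our upper bound on the exponent grows linearly with the number of players, while our lower bound does not grow beyond four. The upper bounds have been proved only for games without ties. It would also be interesting to know which non-uniform sampling rules avoid the delay caused by overshooting.
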